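# Privacy-Utility Trade-offs Under Vanishing Per-Secret Leakage Constraints: Limits of Few-Letter and Efficient Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent observes useful data $Y$, correlated with hidden private data $X$, and discloses $U$ so as to maximize $I(U;Y)$. Zamani, Sadeghi and Skoglund showed that a closed-form binary $U$ is asymptotically optimal when the leakage matrix is invertible and each letter of $U$ has its own small $\chi^2$ budget. They proposed attaching the budgets to the values of $X$ instead, and expected closed-form solutions again. We show how far their results extend to this problem. The leakage of a value $x$ is an $f$-divergence between $P_{U|X=x}$ and $P_U$, the $N\times N$ leakage matrix is invertible, and the budgets, some of which may be zero, vanish in fixed proportions.

For $\chi^2$ leakage the answer is given by explicit constants $\rho_2=1/\pi$, $\rho_3=\pi/8,\ldots,\rho_\infty=1/2$. For each fixed $K$, the best utility with $K$ letters can be approximated in randomized polynomial time within any factor below $\rho_K$, and any factor above $\rho_K$ is NP-hard. Among instances with a dominant value of $X$, such as a value that needs no protection, $\rho_K$ is also the exact worst-case fraction of the unrestricted optimum that $K$ letters retain. Without a dominant value we place the binary fraction between $1/6$ and $1/\pi$.

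For KL leakage, and every other locally quadratic divergence of subquadratic growth, the worst-case fraction lies between $(K-1)/N$ and $(K-1)/(N-2)$ when $2\le K<N$. Approximation within any constant factor is then NP-hard.

**Index Terms:** point-wise measures, multi-level leakage, local approximation, Grothendieck inequality, hardness of approximation.

## I. Introduction

An agent holds useful data $Y$ that is correlated with private data $X$, which the agent cannot observe. It passes $Y$ through a privacy mechanism and gives the output $U$ to a user. In [1], each letter $u$ has its own budget for the divergence between $P_{X|U=u}$ and $P_X$. For small $\chi^2$ budgets and an invertible leakage matrix, three conclusions are reached. The local quadratic approximation of mutual information is asymptotically exact, two letters suffice, and the optimum is given by a singular vector.

The conclusion of [1] proposes constraints $\mathcal L(x\to U)\le\epsilon_x$, one for each value of $X$, and anticipates closed-form solutions by the same method. We call these *per-secret constraints*. No particular measure is fixed there, so we take the mirror image of the one in [1], namely the divergence between $P_{U|X=x}$ and $P_U$. We show that all three conclusions fail in this model, and we quantify the failure. This does not affect the results of [1] for per-letter budgets.

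### A. Related works

Per-letter $\chi^2$ and $\ell_1$ constraints were introduced in [2], [3]. After [1], they were extended to sparse leakage [4] and to $\alpha$-lift [5]. All of these constraints are indexed by the output letter. Under local differential privacy, binary mechanisms are optimal for mutual information at high privacy [6]. Ravi [7] recently showed that, for several equiprobable hypotheses, the approximation threshold in that model tends to $2/\pi$. We know of no earlier bounds of the present kind for per-secret constraints.

Per-secret constraints allow a rare letter to have a posterior far from the prior. Such letters are known to defeat local approximations in the study of strong data processing [8].

Our local problem is a positive semidefinite Grothendieck problem with a rank constraint and one linear balance constraint. Without the balance constraint, its sharp constants are known in rank one [9], [10] and in every rank [11], [12]. Tight NP-hardness in rank one is due to Briët, Regev and Saket [13], building on [14]. We use Gaussian rounding, the Gaussian extremal example and the label cover decoding from these works. To handle the balance constraint we use the conditioning method of [15], [16].

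The main new steps are constructions that control the rare letters, and a biased rounding that meets the balance constraint with no loss in the constant.

### B. Contributions

All results concern invertible leakage matrices and vanishing budgets.

*1) $\chi^2$ leakage:* The local approximation is a semidefinite program, and it can underestimate the utility by a factor of up to two. We show that no polynomial-time method has a better guarantee unless P = NP, and we find the exact approximation threshold $\rho_K$ for every fixed $K$ (Theorem 2). When $X$ has a dominant value, the same constant is the exact worst-case fraction of utility retained by $K$ letters (Theorem 1). The extremal instances have large alphabets and some zero budgets.

*2) Subquadratic leakage:* For KL and similar divergences, the number of letters needed to retain a fixed fraction of the utility can be linear in $N$, and no constant-factor approximation exists unless P = NP (Theorem 3). These divergences have the same local approximation as $\chi^2$, up to scaling. The two behaviors are separated by the growth of $f$ at infinity (Corollary 1).

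## II. System Model and Problem Formulation

Let $|\mathcal X|=|\mathcal Y|=N$, let $P_X$ and $P_Y$ be positive, and let $P_{X|Y}$ be invertible. Then the matrix $T$ with entries $T(x,y)=P_{Y|X}(y|x)$ is also invertible. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $[P]$ is the diagonal matrix formed from a vector $P$.

Let $\mathcal L(x\to U)=D_f(P_{U|X=x}\|P_U)$ and $\psi(t)=f(1+t)$. We assume that $f$ is *locally quadratic*: $\psi$ is convex on $[-1,\infty)$, finite on $(-1,\infty)$, $\psi(0)=0$, and $\psi(t)/t^2\to c_f\in(0,\infty)$ as $t\to0$. Put
$$\kappa_f=\inf_{t\ne0}\psi(t)/t^2 .$$
We call $f$ *subquadratic* if $\kappa_f=0$. The KL, reverse KL, squared Hellinger and Jensen–Shannon divergences are subquadratic. For $\chi^2$ we have $\psi(t)=t^2$.

For $K\in\{2,3,\ldots,\infty\}$, the trade-off is
$$g_K(\epsilon)=\sup\{I(U;Y):\ X-Y-U,\ |\mathcal U|\le K,\ \mathcal L(x\to U)\le\epsilon_x\ \ \forall x\},$$
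where $K=\infty$ allows any finite alphabet. An *instance* is a pair $(P_{XY},b)$ with $b\ge0$ and $b\ne0$. We study the slope
$$s_K=\limsup_{\tau\downarrow0}\frac{g_K(\tau b)}{\tau}.$$
Each lower bound below comes from *designs*, that is, families of mechanisms that are feasible for all small $\tau$. Zero budgets are allowed, as in the hybrid case of [1].

Define the weights
$$w_x=\frac{P_X(x)\sqrt{b_x}}{\sum_{x'}P_X(x')\sqrt{b_{x'}}}.$$
A value $x$ is *dominant* if $w_x\ge1/2$.

**Example 1.** Let $X$ be a diagnosis. The value "healthy" is dominant if it needs no protection, so that its budget can be taken arbitrarily large. It is also dominant if it has probability at least $1/2$ and the largest budget.

Let $G$ be a standard Gaussian vector in $\mathbb R^k$, and put $\gamma_k=(\mathbb E|G|)^2/k$. Then $\gamma_k<1$ and $\gamma_k\to1$. Our constants are
$$\rho_K=\frac{\gamma_{K-1}}2=\frac1{K-1}\left(\frac{\Gamma(K/2)}{\Gamma((K-1)/2)}\right)^2,\qquad\rho_\infty=\frac12 .$$

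**Remark 1.** Instances in complexity statements are rational. In describing algorithms we ignore, as is customary, the numerical precision of semidefinite programming, Gaussian sampling and one-dimensional root finding.

## III. Main Results

For a letter $u$ of probability $p_u>0$, put $h^u_y=P_{Y|U}(y|u)/P_Y(y)-1$ and $v^u=Th^u$. Then $h^u$ lies in $\mathbb H=\{h\ge-1:P_Y^Th=0\}$, and
$$\sum_up_uh^u=0,\qquad\mathcal L(x\to U)=\sum_up_u\psi(v^u_x),\qquad I(U;Y)=\sum_up_uD(h^u).$$
Here $D(h)=\sum_yP_Y(y)\varphi(h_y)$ and $\varphi(t)=(1+t)\ln(1+t)-t$. Conversely, probabilities $p_u$ and vectors $h^u\in\mathbb H$ with $\sum_up_uh^u=0$ define the mechanism $P_{U|Y}(u|y)=p_u(1+h_y^u)$.

We use the elementary facts
$$0\le\varphi(t)\le t^2,\qquad\varphi(t)\le\tfrac12t^2(1+|t|),\qquad\varphi(-1)=1.\tag{1}$$
By convexity, $\psi$ is increasing on $[0,\infty)$, and there is a constant $c>0$ with
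$$\psi(t)\ge ct^2\quad(|t|\le1),\qquad\psi(t)\ge ct\quad(t\ge\tfrac12).\tag{2}$$

**Lemma 1.** *Let $h^1,\ldots,h^r\in\mathbb H$ and $q_1,\ldots,q_r>0$ satisfy $\sum_uq_u\psi((Th^u)_x)\le b_x$ for all $x$. Then $s_{r+1}\ge\sum_uq_uD(h^u)$.*

*Proof.* Fix $\lambda\in(0,1)$ and put $p_u=\lambda\tau q_u$. Add a letter with $p_0=1-\sum_up_u$ and $h^0=-\sum_up_uh^u/p_0=O(\tau)$. It adds $O(\tau^2)$ to each leakage. If $b_x=0$ it adds nothing, because then $(Th^u)_x=0$ for every $u$. The mechanism is therefore feasible for small $\tau$. Let $\lambda\to1$. ∎

Our sources are built as follows. Take $P_Y>0$ and distributions $T_1,\ldots,T_{N-1}$ such that these $N$ vectors are linearly independent. For small $\alpha>0$, put
$$P_X(x)=\alpha,\quad P_{Y|X=x}=T_x\quad(x\ge1),\qquad P_{Y|X=0}=\frac{P_Y-\alpha\sum_xT_x}{1-(N-1)\alpha}.\tag{3}$$
This source has an invertible leakage matrix, and every letter satisfies $v_0=-\frac{\alpha}{P_X(0)}\sum_{x\ge1}v_x$.

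The next lemma realizes arbitrary linear data by such a source. Fix $B\in\mathbb R^{m\times n}$, row weights $\omega_i\ge0$, and numbers $L\ge1$ and $\bar b>0$. Let
$$\mathbb S=\{v\in[-1,L]^n:Bv\ge-1\},\qquad\Phi(v)=\sum_i\omega_i\varphi((Bv)_i).$$
A finite family $(q_u,v^u)$ with $q_u>0$ and $v^u\in\mathbb S$ is *admissible* if $\sum_uq_u\psi(v_j^u)\le\bar b$ for all $j$. Its *value* is $\sum_uq_u\Phi(v^u)$. It is *centered* if $\sum_uq_uv^u=0$.

**Lemma 2.** *For every $\delta>0$ there are an instance with a dominant value and a number $\sigma>0$ with the following properties.*

*(i) If an admissible family of size $r$ has value $\Lambda$, then $s_{r+1}\ge\sigma\Lambda$.*

*(ii) If all centered admissible families of size at most $K$ have value at most $\Lambda$, then $s_K\le\sigma(\Lambda+\delta)$.*

*For rational data, the instance and $\sigma$ are computable in polynomial time.*

*Proof.* Append to $B$ the rows $v\mapsto-v_j/L$ with weight zero. Both alphabets consist of a symbol $0$, a symbol for each column $j$, and a symbol for each row $i$. Put $P_Y(j)=\sigma^2$ and $P_Y(i)=\sigma\omega_i+\sigma^2$, and give the remaining mass to $0$.

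Write $\mathbf e_y$ for a point mass, and let $d_i=\mathbf e_i-\sum_jB_{ij}\mathbf e_j$. In (3), take
$$T_j=\mathbf e_j,\qquad T_i=P_Y+\eta\big(d_i-(\mathbf 1^Td_i)P_Y\big),$$
with $\eta>0$ so small that $T_i\ge0$. Together with $P_Y$, these vectors span all point masses, so they are independent. Set $b_j=\bar b$ and $b_i=0$.

For $h\in\mathbb H$ we have $(Th)_j=h_j$ and $(Th)_i=\eta(h_i-\sum_jB_{ij}h_j)$. The zero budgets therefore force each letter to have the form $h=(h_0,v,Bv)$ with $v\in\mathbb S$. Here $h_0$ is determined by $P_Y^Th=0$, and $|h_0|\le C\sigma|v|$ with $C$ independent of small $\sigma$. In particular, for small $\sigma$ every $v\in\mathbb S$ gives a point of $\mathbb H$. By (1),
$$\sigma\Phi(v)\le D(h)\le\sigma\Phi(v)+C'\sigma^2|v|^2 .$$
A mechanism feasible for $\tau b$ gives a centered admissible family with $q_u=p_u/\tau$. By (2), every admissible family has $\sum_uq_u|v^u|^2\le nL\bar b/c$. A small $\sigma$ now gives (ii).

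Take $\alpha\le1/(4NL)$ in (3). Then $|(Th)_0|\le\min\{1/3,|v|\}$, so $\psi((Th)_0)=O(|v|^2)$. A large $b_0\ge\bar b$ is thus respected by all admissible families, and it makes $0$ dominant. Lemma 1 gives (i). For rational data, all these choices can be made with polynomial bit length. ∎

### A. $\chi^2$ leakage: the loss from few letters

In this subsection and the next, $\psi(t)=t^2$ and $k=K-1$. As in [1], let $W=[\sqrt{P_Y}]^{-1}P_{X|Y}^{-1}[\sqrt{P_X}]$. Put $A=[\sqrt{bP_X}]W^TW[\sqrt{bP_X}]$, where $bP_X$ is the entrywise product. For a family of vectors $z=(z_x)$, write
$$Q(z)=\sum_{x,x'}A_{xx'}\langle z_x,z_{x'}\rangle,\qquad\bar z=\sum_xw_xz_x .$$
Define
$$S_k=\max\{Q(z):\ z_x\in\mathbb R^k,\ |z_x|\le1,\ \bar z=0\}.\tag{4}$$
The quantity $S_\infty=S_N$ is the value of a semidefinite program. The local approximation of $s_K$ is $S_k/2$.

**Proposition 1.** *We have $S_k/2\le s_K\le S_k$. Each feasible $z$ in (4) gives an explicit design with $k+1$ letters and slope $Q(z)/2$.*

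*Proof.* For $v=Th$ we have $[\sqrt{P_Y}]h=W[\sqrt{P_X}]v$. Given a feasible mechanism, put $z_x=(\sqrt{p_u}v_x^u)_u/\sqrt{\tau b_x}$, with $z_x=0$ if $b_x=0$. Then $|z_x|\le1$ and $\bar z=0$. All $z_x$ are orthogonal to $(\sqrt{p_u})_u$, so they span at most $k$ dimensions. By (1), $I(U;Y)\le\tau Q(z)$.

Conversely, let $\xi_1,\ldots,\xi_{k+1}\in\mathbb R^k$ be the vertices of a regular simplex, scaled to have mean zero and identity covariance. Take $p_u=1/(k+1)$, $v_x^u=\sqrt{\tau b_x}\langle\xi_u,z_x\rangle$ and $h^u=T^{-1}v^u$. For small $\tau$ this is a feasible mechanism, and $I(U;Y)=\tau Q(z)/2+O(\tau^{3/2})$. For $K=\infty$, use $k=N$. ∎

We need two Gaussian estimates. First, every centered Gaussian vector $Z$ in $\mathbb R^k$ satisfies
$$\mathbb E|Z|\le\sqrt{\gamma_k\,\mathbb E|Z|^2},\tag{5}$$
because $\mathbb E(\sum_i\lambda_iG_i^2)^{1/2}$ is concave and symmetric in $\lambda$. Second, for $y\in\mathbb R^k$,
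$$\mathbb E|y+G|\ge\sqrt{\gamma_k(|y|^2+k)}.\tag{6}$$
Indeed, for $t>0$,
$$\mathbb Ee^{-t|y+G|^2}=\frac{e^{-t|y|^2/(1+2t)}}{(1+2t)^{k/2}}\le\Big(1+2t+\frac{2t|y|^2}k\Big)^{-k/2}=\mathbb Ee^{-t(1+|y|^2/k)|G|^2},$$
and $\sqrt a$ is a fixed positive multiple of $\int_0^\infty(1-e^{-ta})t^{-3/2}dt$.

The next lemma extends the rounding of [10], [11] to prescribed means.

**Lemma 3.** *Let $\mu_x\in\mathbb R^k$ and $a_x\in\mathbb R^d$ satisfy $|\mu_x|^2+|a_x|^2\le1$. Let $\mathbf G$ be a $k\times d$ standard Gaussian matrix. There are functions $z_x$ of $\mathbf Ga_x$, with values in the unit ball of $\mathbb R^k$, such that:*

*(i) $\mathbb Ez_x=\sqrt{\gamma_k}\,\mu_x$.*

*(ii) The matrix with entries $\mathbb E\langle z_x,z_{x'}\rangle-\gamma_k(\langle\mu_x,\mu_{x'}\rangle+\langle a_x,a_{x'}\rangle)$ is positive semidefinite.*

*(iii) $|\mathbb E\langle z_x-\mathbb Ez_x,z_{x'}-\mathbb Ez_{x'}\rangle|\le C_k|\langle a_x,a_{x'}\rangle|$, where $C_k=(1-\sqrt{\gamma_k})^{-2}$.*

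*If $\mu_x=0$ and $a_x\neq0$, then $z_x=|a_x|\,\mathbf Ga_x/|\mathbf Ga_x|$.*

*Proof.* Write $\gamma=\gamma_k$ and drop the index $x$. If $a=0$, take $z=\sqrt\gamma\mu$. Otherwise put $G=\mathbf Ga/|a|$. We construct $z$ with
$$\mathbb Ez=\sqrt\gamma\mu,\qquad\mathbb E\langle z,G\rangle=\sqrt{k\gamma}\,|a|,\qquad\mathbb E|z-\mathbb Ez|^2\le C_k|a|^2.\tag{7}$$
If $\sqrt\gamma|\mu|+|a|\le1$, take $z=\sqrt\gamma\mu+|a|G/|G|$.

In the remaining case, $\mu\ne0$ and $|a|>1-\sqrt\gamma$, so the third condition is automatic. Put $\hat\mu=\mu/|\mu|$ and $F_t=(t\hat\mu+G)/|t\hat\mu+G|$. By symmetry, $\mathbb EF_t$ is parallel to $\hat\mu$. The pair
$$\big(\mathbb E\langle F_t,\hat\mu\rangle,\ \mathbb E\langle F_t,G\rangle/\sqrt k\big)$$
moves continuously from $(0,\sqrt\gamma)$ at $t=0$ to $(1,0)$ as $t\to\infty$. For some $t$ it therefore equals $\lambda(|\mu|,|a|)$ with $\lambda$ real. Then $\lambda(t|\mu|+\sqrt k|a|)=\mathbb E|t\hat\mu+G|$. By (6) and Cauchy–Schwarz, $\lambda\ge\sqrt\gamma$. Take $z=(\sqrt\gamma/\lambda)F_t$.

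The part of $\mathbf G$ orthogonal to $a_x$ is independent of $z_x$, so (7) gives $\mathbb E\mathbf G^Tz_x=\sqrt{k\gamma}\,a_x$. For real $\lambda_x$, put $Z=\sum\lambda_xz_x$ and $a=\sum\lambda_xa_x$. Then
$$\sqrt{k\gamma}\,|a|^2=\mathbb E\langle\mathbf Ga,Z-\mathbb EZ\rangle\le\sqrt k\,|a|\,\big(\mathbb E|Z-\mathbb EZ|^2\big)^{1/2}.$$
Together with (i), this proves (ii).

Gebelein's inequality [17] states that functions of two standard Gaussian vectors with cross-covariance $rI$ have correlation at most $|r|$ in absolute value. Applying it to each coordinate and using (7) gives (iii). ∎

**Theorem 1.** *Consider $\chi^2$ leakage and a finite $K\ge2$.*

*(a) Every instance with a dominant value satisfies $s_K\ge\rho_Ks_\infty$.*

*(b) Every instance satisfies $s_K\ge\max\{\frac16,\ \rho_K(1+\sqrt{1-2\rho_K})^{-2}\}\,s_\infty$.*

*(c) For every $\delta>0$, some instance with a dominant value satisfies $s_K<(\rho_K+\delta)s_\infty$.*

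In particular, the worst-case fraction over all instances is below $1/2$ for each finite $K$, and it tends to $1/2$ as $K\to\infty$.

*Proof.* Let $(a_x)$ attain $S_\infty$, and apply Lemma 3 with $\mu_x=0$. Take numbers $\lambda_x$ with $\sum w_x\lambda_x=1$, and put $z'_x=z_x-\lambda_x\bar z$. Then $\sum w_xz'_x=0$. The form $z\mapsto Q(z')$ is positive semidefinite, and it equals $S_\infty$ at $a$ because $\bar a=0$. By Lemma 3(ii),
$$\mathbb EQ(z')\ge\gamma_kS_\infty.\tag{8}$$

*(a)* If $x_0$ is dominant, take $\lambda_{x_0}=1/w_{x_0}$ and all other $\lambda_x=0$. Then $|z'_{x_0}|\le(1-w_{x_0})/w_{x_0}\le1$, so $z'$ is feasible in (4). Hence $S_k\ge\gamma_kS_\infty$, and Proposition 1 applies.

*(b)* Take all $\lambda_x=1$. Then $Q(z')\le(1+|\bar z|)^2S_k$, so (8) gives
$$S_k\ge\gamma_k\Big(1+\sqrt{\mathbb E|\bar z|^2}\Big)^{-2}S_\infty .$$
Each vector $z_x-\sqrt{\gamma_k/k}\,\mathbf Ga_x$ has second moment $(1-\gamma_k)|a_x|^2$, and the $w$-average of these vectors is $\bar z$. Thus $\mathbb E|\bar z|^2\le1-\gamma_k$, which gives the second term in the maximum.

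For $k=1$ we have $\mathbb Ez_xz_{x'}=|a_x||a_{x'}|\frac2\pi\arcsin r$, where $r$ is the cosine of the angle between $a_x$ and $a_{x'}$. Moreover, $\frac2\pi\arcsin r-\frac78r\le\frac18$ on $[-1,1]$. For $r\ge0$ this follows from $\frac2\pi\arcsin r\le r$. For $r<0$ the maximum occurs at $\sqrt{1-r^2}=16/(7\pi)$ and is below $0.12$. Therefore $\mathbb E\bar z^2\le\frac18+\frac78|\bar a|^2=\frac18$. This gives $S_1\ge S_\infty/3$, and so $s_K\ge s_2\ge s_\infty/6$.

*(c)* Let $G$ be standard Gaussian in $\mathbb R^d$. Obtain $\Xi$ by applying to every coordinate the same odd quantizer, which takes finitely many values and vanishes only at $0$. Put $\theta=\mathbb E[G_1\Xi_1/|\Xi|]$. As the quantizer is refined, $d\theta\to\mathbb E|G|$, and so $d\theta^2\to\gamma_d$. Fix $d$ and the quantizer so that $d\theta^2\ge1-\delta$.

Apply Lemma 2 with $L=\bar b=1$. The variables are $v_l(\xi)$, for $1\le l\le M$ and $\xi\neq0$ in the range of $\Xi$. Define the linear forms
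$$\mu_{l,i}(v)=\mathbb E[G_iv_l(\Xi)]/\theta .$$
The rows of $B$ are the forms $-\mu_{l,i}$ with weight $\theta^2$, and all signed sums $\sum_{l,i}\pm\mu_{l,i}$ with weight zero. The latter impose $\|\mu(v)\|_1\le1$.

For each pair $(l,i)$, take $q=1$ and $v_l(\xi)=\xi_i/|\xi|$, with all other blocks zero. By symmetry, $\mu(v)$ is the unit vector at $(l,i)$. This family is admissible. Since $\varphi(-1)=1$, its value is $Md\theta^2\ge M(1-\delta)$.

Now take a centered admissible family of size at most $K$. The vectors $F_l(\xi)=(\sqrt{q_u}v_l^u(\xi))_u$ lie in the unit ball of a space of dimension at most $k$. Put $z_{l,i}=\mathbb E[G_iF_l(\Xi)]$ and $Z_l=\sum_i|z_{l,i}|^2$. By (5),
$$Z_l=\mathbb E\Big\langle F_l(\Xi),\sum_iG_iz_{l,i}\Big\rangle\le\sqrt{\gamma_kZ_l},$$
so $Z_l\le\gamma_k$. Since $z_{l,i}=\theta(\sqrt{q_u}\mu_{l,i}(v^u))_u$, we obtain
$$\theta^2\sum_uq_u\|\mu(v^u)\|_2^2\le M\gamma_k,\qquad\theta^2q_u\|\mu(v^u)\|_\infty^2\le1\quad\forall u .$$
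By (1) and $\|\mu\|_1\le1$, we have $\Phi(v)\le\frac{\theta^2}2(\|\mu\|_2^2+\|\mu\|_\infty^2)$. The value is thus at most $(M\gamma_k+K)/2$, and Lemma 2 gives
$$\frac{s_K}{s_\infty}\le\frac{M\rho_K+K/2+\delta}{M(1-\delta)}.$$
Take $M$ large and rescale $\delta$. ∎

### B. $\chi^2$ leakage: the loss from efficient computation

A *label cover* instance consists of a regular graph $(V,E)$ and, for each edge $e$ and endpoint $\nu$, a map $\pi_{e\nu}:\{1,\ldots,n\}\to\{1,\ldots,n'\}$. A labeling $\ell$ satisfies $e=\{\nu,\nu'\}$ if $\pi_{e\nu}(\ell(\nu))=\pi_{e\nu'}(\ell(\nu'))$. We use the following result of [14], in the form stated in [13, Theorem 2.1].

**Fact.** *For all $\zeta,\zeta'>0$ there are constants $n,n',t$, with $t$ depending only on $\zeta$, for which it is NP-hard to distinguish two cases. In the YES case, some labeling satisfies all edges. In the NO case, every labeling satisfies less than a $\zeta$ fraction of them. The instances have three further properties:*

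- *Every fiber of every $\pi_{e\nu}$ has at most $t$ elements.*
- *For each $\nu$ and $i\ne i'$, at most a $\zeta'$ fraction of the edges at $\nu$ have $\pi_{e\nu}(i)=\pi_{e\nu}(i')$.*
- *Every vertex set of density $\beta$ contains at least a $\beta^2/2$ fraction of the edges.*

For an array $z=(z_{\nu,i})$ of scalars or vectors, put $|z_\nu|^2=\sum_i|z_{\nu,i}|^2$ and $z_\nu^e(j)=\sum_{i:\pi_{e\nu}(i)=j}z_{\nu,i}$. The array is *consistent* if $z_\nu^e=z_{\nu'}^e$ on every edge. We write $\mathbb E_\nu$ for the uniform average over vertices.

Part (i) of the next lemma is the decoding argument of [13], written for vectors. Part (ii) controls the rare letters.

**Lemma 4.** *For each $\delta\in(0,1)$, one can choose $\zeta,\zeta'$ so that the following hold in the NO case.*

*(i) If $z$ is consistent and $\mathbb E_\nu|z_\nu|^2\le1$, then $\max_i|z_{\nu,i}|\le\delta^3$ for all but a $2\delta^3$ fraction of the vertices.*

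*(ii) Let $\eta_0>0$ and $\eta=\delta\eta_0/(6n)$. Suppose that a real array $\mu$ and a real number $\theta$ satisfy*
$$\mu_{\nu,i}\ge-\eta,\qquad\sum_i\mu_{\nu,i}\le\theta+\eta,\qquad|\mu_\nu^e(j)-\mu_{\nu'}^e(j)|\le\eta\tag{9}$$
*for all indices and edges. Then $\|\mu\|_\infty\le\eta_0$ or $\mathbb E_\nu|\mu_\nu|^2\le6\delta\theta^2$.*

*Proof.* Put $\beta=\delta^3$, $\zeta=\beta^8/64$, $M=16t^2/\beta^3$ and $\zeta'=\beta^2/(4M^2)$.

*(i)* Suppose the claim fails. By Markov's inequality, there is a set $V'$ of density at least $\beta$ on which $|z_\nu|^2\le1/\beta$ and $\max_i|z_{\nu,i}|>\beta$. For $\nu\in V'$, the set $J_\nu=\{i:|z_{\nu,i}|\ge\beta/(4t)\}$ has at most $M$ elements. Hence at least a fraction $\beta^2/2-\zeta'M^2=\beta^2/4$ of the edges lie in $V'$ and have $\pi_{e\nu}$ injective on $J_\nu$ at both ends.

On such an edge, the fiber containing a largest entry of $z_\nu$ has a sum of norm at least $3\beta/4$. By consistency and injectivity, the matching fiber at $\nu'$ contains an entry of norm at least $\beta/2$. Label each $\nu\in V'$ uniformly among its at most $4/\beta^3$ entries of norm at least $\beta/2$. The expected fraction of satisfied edges is at least $(\beta^2/4)(\beta^3/4)^2=\zeta$, a contradiction.

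*(ii)* Put $m_{\nu,i}=|\mu_{\nu,i}|$, $\lambda=3n\eta=\delta\eta_0/2$ and $\Theta=\theta+\lambda$. Since $\mu\le m\le\mu+2\eta$, we have $\sum_im_{\nu,i}\le\Theta$ and $|m_\nu^e(j)-m_{\nu'}^e(j)|\le\lambda$. If $\theta<\eta_0/2$, then $\|\mu\|_\infty\le\Theta\le\eta_0$.

Otherwise $\lambda\le\delta\theta$ and $\Theta\le2\theta$. Label the vertices independently, giving $\nu$ the label $i$ with probability at least $m_{\nu,i}/\Theta$. Averaging over a random oriented edge gives
$$\zeta\Theta^2\ge\mathbb E_e\sum_jm_\nu^e(j)m_{\nu'}^e(j)\ge\mathbb E_\nu|\mu_\nu|^2-\lambda\Theta .$$
Since $\zeta\le\delta$, the claim follows. ∎

After division by $\eta$, the conditions (9) say that certain linear forms in $(\mu,\theta)$ are at least $-1$. They can therefore be imposed in Lemma 2 by rows of weight zero.

**Theorem 2.** *Consider $\chi^2$ leakage, and fix $K\in\{2,3,\ldots,\infty\}$ and $\delta\in(0,1/2)$.*

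*(a) A randomized polynomial-time algorithm finds, for every instance, a design with at most $K$ letters and expected slope at least $(\rho_K-\delta)s_K$.*

*(b) Given an instance and $\sigma>0$, it is NP-hard to distinguish $s_2\ge\sigma$ from $s_K\le(\rho_K+\delta)\sigma$. This holds even for instances with a dominant value.*

*Proof.* It suffices to prove both parts for small $\delta$, with $O(\delta)$ in place of $\delta$.

*(a)* For $K=\infty$, solve the semidefinite program for $S_\infty$ and use Proposition 1. Now let $K$ be finite.

*Relaxation.* Put $\tilde Q(z)=Q((z_x-\bar z)_x)$. Its square root is a seminorm that is at most $2\sqrt{S_k}\max_x|z_x|$. Let $\mathcal N$ be a finite $\delta$-net in the unit ball of $\mathbb R^k$. Moving an optimizer of (4) to the net gives a point $Z\in\mathcal N^N$ with $|\bar Z|\le\delta$ and $\tilde Q(Z)\ge(1-2\delta)^2S_k$.

Fix an integer $r\ge2C_k^2\delta^{-4}\ln|\mathcal N|$. The variables of the relaxation are mutually consistent distributions of $Z_J\in\mathcal N^J$, for all $J\subseteq\mathcal X$ with $|J|\le r+2$. Write $\tilde{\mathbb E}$ for the resulting expectations, extended linearly. For each $|J|\le r$ and each assignment $y\in\mathcal N^J$, require
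$$\tilde{\mathbb E}\big[\mathbf 1\{Z_J=y\}\,(1,Z)(1,Z)^T\big]\succeq0,$$
where $Z$ is viewed as a vector in $\mathbb R^{kN}$. Also require $\tilde{\mathbb E}|\bar Z|^2\le\delta^2$, and maximize $\tilde{\mathbb E}\tilde Q(Z)$. This semidefinite program has polynomial size, and its value is at least $(1-2\delta)^2S_k$.

*Conditioning.* Draw $x_1,\ldots,x_r$ independently from $w$, and draw $i$ uniformly from $\{1,\ldots,r\}$. Sample $Z_J$ for $J=\{x_1,\ldots,x_{i-1}\}$ and condition on its value. Let $\mu_x$ be the conditional mean of $Z_x$. By the semidefinite constraint, the conditional means of $\langle Z_x-\mu_x,Z_{x'}-\mu_{x'}\rangle$ form a Gram matrix $\langle a_x,a_{x'}\rangle$. We have $|\mu_x|^2+|a_x|^2\le1$ and $\mathbb E|\bar\mu|^2\le\tilde{\mathbb E}|\bar Z|^2\le\delta^2$.

For every $x$, the chain rule gives
$$\sum_{i=1}^rI(Z_x;Z_{x_i}\mid Z_{x_1},\ldots,Z_{x_{i-1}})\le\ln|\mathcal N| .$$
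By Pinsker's inequality, $|\langle a_x,a_{x'}\rangle|\le\sqrt{2I(Z_x;Z_{x'})}$ under the conditioned law. Jensen's inequality now yields
$$\mathbb E\sum_{x,x'}w_xw_{x'}|\langle a_x,a_{x'}\rangle|\le\sqrt{2\ln|\mathcal N|/r}\le\delta^2/C_k .$$

*Rounding.* Apply Lemma 3 to $(\mu_x,a_x)$. Parts (i) and (iii) give $\mathbb E|\bar z|^2\le2\delta^2$, and part (ii) gives $\mathbb E\tilde Q(z)\ge\gamma_k(1-2\delta)^2S_k$. The vectors $z'_x=(z_x-\bar z)/(1+|\bar z|)$ are feasible in (4), and
$$\tilde Q(z)=(1+|\bar z|)^2Q(z')\le Q(z')+3|\bar z|S_k .$$
Therefore $\mathbb EQ(z')\ge(\gamma_k-9\delta)S_k$. Proposition 1 proves (a).

*(b)* Take a label cover instance with the parameters of Lemma 4, and apply Lemma 2 with $L=\bar b=1$. The variables are $\theta$ and $v_\nu(\xi)$, for $\nu\in V$ and $\xi\in\{\pm1\}^n$. Let $\mu$ be the orthogonal projection of the array $(\mathbb E_\xi[\xi_iv_\nu(\xi)])_{\nu,i}$ onto the consistent arrays, with $\xi$ uniform. The rows of $B$ are the forms $-\mu_{\nu,i}$ with weight $1/|V|$, and the rows of weight zero that impose (9) with $\eta_0=\delta$. This is a polynomial-time construction.

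In the YES case, take one letter with $q=\theta=1$ and $v_\nu(\xi)=\xi_{\ell(\nu)}$. Then $\mu_{\nu,i}=\mathbf 1\{i=\ell(\nu)\}$. The family is admissible and has value $1$, so $s_2\ge\sigma$.

In the NO case, Lemma 4(ii) and (1) show that every point of $\mathbb S$ satisfies
$$\Phi\le\tfrac{1+\delta}2\,\mathbb E_\nu|\mu_\nu|^2+6\delta\theta^2 .$$
Take a centered admissible family of size at most $K$. Put
$$F_\nu(\xi)=(\sqrt{q_u}v_\nu^u(\xi))_u,\qquad z_{\nu,i}=(\sqrt{q_u}\mu_{\nu,i}^u)_u,\qquad Z=\mathbb E_\nu|z_\nu|^2 .$$
Its value is at most $\frac{1+\delta}2Z+6\delta$. Since $|F_\nu(\xi)|\le1$, Bessel's inequality gives $Z\le1$. This settles $K=\infty$.

For finite $K$, all these vectors lie in a space of dimension at most $k$. Because $z$ is an orthogonal projection,
$$Z=\mathbb E_\nu\mathbb E_\xi\Big\langle F_\nu(\xi),\sum_i\xi_iz_{\nu,i}\Big\rangle\le\mathbb E_\nu\mathbb E_\xi\Big|\sum_i\xi_iz_{\nu,i}\Big| .$$
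By Cauchy–Schwarz, the exceptional vertices of Lemma 4(i) contribute at most $\sqrt{2\delta^3}\le2\delta$.

At any other vertex, replace $|y|$ by $\sqrt{|y|^2+\delta^2}$. This changes it by at most $\delta$, and the new function has third derivative at most $3/\delta^2$ in absolute value along every unit direction. Now replace the $\xi_i$ by standard Gaussians, one at a time. By Taylor's theorem, step $i$ changes the expectation by at most $2|z_{\nu,i}|^3/\delta^2\le2\delta|z_{\nu,i}|^2$. With (5), this gives
$$\mathbb E_\xi\Big|\sum_i\xi_iz_{\nu,i}\Big|\le\sqrt{\gamma_k}\,|z_\nu|+\delta+2\delta|z_\nu|^2 .$$
Thus $Z\le\sqrt{\gamma_kZ}+5\delta\le(\gamma_k+Z)/2+5\delta$, and so $Z\le\gamma_k+10\delta$. The value is at most $\rho_K+12\delta$. Lemma 2(ii) completes the proof. ∎

### C. Subquadratic leakage

Now let $\kappa_f=0$. For small $\kappa>0$, let $L$ be the least $t>1$ with $\psi(t)=\kappa t^2$. By (2) and convexity,
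$$\psi(t)\ge\kappa t^2\quad(-1\le t\le L),\qquad\psi(t)\ge\kappa Lt\quad(t\ge L),\qquad L\ge c/\kappa.\tag{10}$$

**Theorem 3.** *Let $f$ be locally quadratic and subquadratic, let $K\ge2$ be finite, and let $\delta\in(0,1)$.*

*(a) Every instance satisfies $s_K\ge\min\{1,\frac{K-1}N\}\,s_\infty$.*

*(b) For every $N\ge3$, some instance with positive budgets satisfies $s_K<(\frac{K-1}{N-2}+\delta)\,s_\infty$.*

*(c) Given an instance and $\sigma>0$, it is NP-hard to distinguish $s_2\ge\sigma$ from $s_\infty\le\delta\sigma$.*

*Proof.* *(a)* Take a mechanism feasible for $\tau b$, and discard the letters with $h^u=0$. Consider the linear program
$$\max_{q\ge0}\sum_uq_uD(h^u)\quad\text{subject to}\quad\sum_uq_u\psi(v_x^u)\le b_x\quad\forall x .$$
The point $q=p/\tau$ is feasible, and the feasible set is bounded because every $v^u\ne0$. An optimal vertex has at most $N$ positive coordinates. Keep the $K-1$ largest contributions and apply Lemma 1.

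*(b)* We construct $N-2$ units of utility, each of which needs a letter whose probability lies on its own scale. Put $n=N-1$ and $R=\sqrt\kappa L^2$. Define $\eta\in(0,1)$ by $(1-\eta)^2/\eta=L$, and let $r=\eta/(1-\eta)=(1-\eta)/L$. Below, $o(1)$ refers to $\kappa\to0$ with $N$ and $K$ fixed, uniformly over $\tau$ and the mechanism. Note that $r^2R\le\sqrt\kappa$ and $\sqrt c\,L^{3/2}\le R\le L^2$.

On $\{0,\ldots,n\}$, let $P_Y(i)=R^{-i}$ for $i\ge1$. In (3), take
$$T_j=(1-\eta)\mathbf e_j+\eta\mathbf e_{j+1}\quad(j<n),\qquad T_n=(1-\eta)\mathbf e_n+\eta P_Y .$$
Together with $P_Y$ these vectors are independent. Set $b_j=R^{j-1}\psi(L)$ for $j\ge1$. With the convention $h_{n+1}=0$, every letter satisfies
$$v_j=(1-\eta)(h_j+rh_{j+1}),\qquad1\le j\le n.\tag{11}$$

*Many letters.* For $2\le j\le n$, take $h_i=(-r)^{j-i}/r$ for $1\le i\le j$ and $h_i=0$ for $i>j$. The remaining coordinate is $h_0=O(L/R)=o(1)$, so $h\in\mathbb H$. We have $v_j=L$, and $v_i=0$ for all other $i\ge1$. Give this letter the weight $q_j=R^{j-1}$. It meets the budget $b_j$, and $h_{j-1}=-1$ gives $q_jD(h)\ge1$. Choose $\alpha$ small and $b_0$ large enough for these letters. Lemma 1 gives $s_\infty\ge N-2$.

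*One letter.* Consider any letter of a mechanism feasible for $\tau b$. Put $q=p_u/\tau$ and $m_i=qR^{-i}$. The budgets imply
$$m_i\psi(v_i)\le\psi(L)/R=\sqrt\kappa,\qquad1\le i\le n.\tag{12}$$
Let $i^*$ be the number of indices $i\in\{1,\ldots,n\}$ with $m_i\ge\kappa^{1/4}$. We claim that
$$qD(h)\le1+o(1),\qquad\text{and}\qquad qD(h)=o(1)\ \text{ if }i^*=n.\tag{13}$$

First let $i>i^*$. We show that $m_i(|h_i|+\varphi(h_i))=o(1)$. This is clear if $h_i\le1$. Otherwise (11) and $h_{i+1}\ge-1$ give $v_i\ge t$, where $t=h_i/2$. By (2) and (10),
$$\psi(t)\ge(ct)^{3/4}\big(\kappa t\min\{t,L\}\big)^{1/4}.$$
Hence (12) gives $m_it\min\{t,L\}^{1/4}=O(\kappa^{1/4})$. Also, $1+h_i\le1/P_Y(i)\le L^{2n}$, so $\ln(1+h_i)=O(\min\{t,L\}^{1/4})$. The assertion follows.

Next let $1\le i\le i^*$. By (12) and (2), $v_i=o(1)$ and $m_iv_i^2=o(1)$. Thus (11) gives
$$\sqrt{m_i}\,|h_i|\le o(1)+r\sqrt{m_i}\,|h_{i+1}|.\tag{14}$$
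For $i=i^*$, the last term is bounded in three cases.

- If $i^*=n$, it is zero.
- If $i^*<n$ and $h_{i^*+1}\le1$, it is at most $r\sqrt R=o(1)$, because $m_{i^*}=Rm_{i^*+1}\le R$.
- If $i^*<n$ and $h_{i^*+1}>1$, then $h_{i^*}\ge-1$ and (11) give $h_{i^*+1}\le(1+o(1))L$. Also, $v_{i^*+1}\ge(1-2\eta)h_{i^*+1}$. Hence $t=\min\{v_{i^*+1},L\}$ is at least $(1-o(1))h_{i^*+1}$. By (10) and (12), $m_{i^*}\kappa t^2\le R\sqrt\kappa=\kappa L^2$. The term is therefore at most $(1+o(1))rL\le1+o(1)$.

For $i<i^*$, the last term of (14) equals $r\sqrt R\cdot\sqrt{m_{i+1}}|h_{i+1}|$, which is $o(1)$ by downward induction. Since $\varphi(t)\le t^2$, the symbols $1,\ldots,i^*$ contribute at most $1+o(1)$ to $qD(h)$, and they contribute $o(1)$ if $i^*=n$.

Finally, the symbol $0$ contributes at most
$$qP_Y(0)h_0^2\le2n\sum_{i\ge1}m_iR^{-i}h_i^2=o(1).$$
Here we used $m_ih_i^2=O(1)$ for $i\le i^*$, and $R^{-i}|h_i|\le1$ with $m_i|h_i|=o(1)$ for $i>i^*$. This proves (13).

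With at most $K$ letters, the most likely one has $q\ge1/(K\tau)$, so it has $i^*=n$ for all small $\tau$. By (13), $s_K\le K-1+o(1)$. This proves (b).

*(c)* Take a label cover instance with the parameters of Lemma 4, and fix a small $\kappa\le c\delta/n$. Choose rational constants $L'\in[L/2,L]$ and $\bar b\in[\psi(L),2\psi(L)]$. Apply Lemma 2, with $L'$ in place of $L$, to the variables $v=L'(\mu,\theta)$, where $\mu$ is now a free array. The rows are the forms $-\mu_{\nu,i}$ with weight $1/|V|$, and the rows of weight zero that impose (9) with $\eta_0=1/L'$.

In the YES case, the letter with $\mu_{\nu,i}=\mathbf 1\{i=\ell(\nu)\}$ and $q=\theta=1$ is admissible and has value $1$.

In the NO case, use $\Phi\le\mathbb E_\nu|\mu_\nu|^2$. By (2), the letters with $\|\mu\|_\infty\le1/L'$ have total value at most $n\bar b/(cL'^2)\le8n\kappa/c\le8\delta$. By Lemma 4(ii) and (10), the other letters have total value at most $6\delta\bar b/(\kappa L'^2)\le48\delta$. Apply Lemma 2 and rescale $\delta$. ∎

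## IV. Discussions

### A. A dichotomy among leakage measures

**Corollary 1.** *Let $f$ be locally quadratic. Then $s_2$ is at least a fixed positive multiple of $s_\infty$ on all instances if and only if $\kappa_f>0$. Unless P = NP, the same condition is necessary and sufficient for a polynomial-time constant-factor approximation of $s_\infty$.*

*Proof.* Theorem 3 gives necessity. If $\kappa_f>0$, every mechanism feasible for $\tau b$ meets the $\chi^2$ budgets $\tau b/\kappa_f$, so $s_\infty\le S_\infty/\kappa_f$. For any $\lambda\in(0,1)$, the design of Proposition 1 is feasible for small $\tau$ once $\tau$ is replaced by $\lambda\tau/c_f$. Hence $s_K\ge S_{K-1}/(2c_f)$, and $S_\infty$ determines $s_\infty$ within a constant factor. The proof of Theorem 1(b) gave $S_1\ge S_\infty/3$, so $s_2\ge\frac{\kappa_f}{6c_f}s_\infty$. ∎

### B. The $\ell_1$ distance

The second measure used in [1] has $\psi(t)=|t|$. It is not locally quadratic, but it satisfies (2) and (10). The added letter in Lemma 1 now at most doubles each leakage. Hence Theorem 3(a) holds with an extra factor $1/2$.

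Theorem 3(b) holds as stated. To see this, double the budgets in its construction, which preserves $s_\infty\ge N-2$. Since $\sum_up_uv_x^u=0$, a single letter carries at most half of each $\ell_1$ leakage. So (12) and the rest of the proof are unchanged.

## V. Numerical Example

Let $X=Y$ be uniform on three symbols, with $\chi^2$ leakage and $b=(1,1,1)$. Then $W=I$ and $Q(z)=\frac13\sum_x|z_x|^2$. We have $S_1=2/3$, attained by $(1,-1,0)$. We also have $S_\infty=1$, attained by three unit vectors at angles of $120^\circ$. The local approximation therefore predicts the slope $1/2$, and Proposition 1 gives $s_2\le2/3$.

Now apply Lemma 1 to the three permutations of $h=(-1,\frac12,\frac12)$, each with $q=2/3$. Each of these letters rules out one symbol, and together they meet the budgets exactly. Thus
$$s_4\ge2\ln\tfrac32\approx0.811 .$$
Already for $N=3$ and equal budgets, the optimum exceeds both the local prediction and the slope of every binary design.

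## VI. Conclusion

We studied the per-secret problem proposed in [1] for invertible leakage matrices and vanishing budgets. For $\chi^2$ leakage, the local method combined with semidefinite rounding gives the best guarantee available in polynomial time, in the sense that improving on the factor $\rho_K$ is NP-hard. For subquadratic leakage such as KL, neither a bounded alphabet nor, unless P = NP, an efficient formula gives any constant factor.

Two gaps remain. Without a dominant value we have not determined the worst-case ratio $s_K/s_\infty$ for $\chi^2$ at finite $K$. For $K=2$ it lies between $1/6$ and $1/\pi$. In Theorem 3, the denominators $N$ and $N-2$ do not match exactly.

## References

[1] A. Zamani, P. Sadeghi, and M. Skoglund, "Privacy-utility trade-offs under multi-level point-wise leakage constraints," arXiv:2601.04815, 2026.

[2] A. Zamani, T. J. Oechtering, and M. Skoglund, "A design framework for strongly $\chi^2$-private data disclosure," *IEEE Trans. Inf. Forensics Security*, 2021.

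[3] A. Zamani, T. J. Oechtering, and M. Skoglund, "Data disclosure with non-zero leakage and non-invertible leakage matrix," *IEEE Trans. Inf. Forensics Security*, 2022.

[4] A. Zamani, S. Daei, P. Sadeghi, and M. Skoglund, "Sparse point-wise privacy leakage: Mechanism design and fundamental limits," arXiv:2601.07523, 2026.

[5] A. Zamani, M. A. Zarrabian, P. Sadeghi, and M. Skoglund, "On privacy mechanism design under a bounded $\alpha$-lift leakage constraint with $\chi^2$-utility," arXiv:2610.13685, 2026.

[6] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, 2016.

[7] N. Ravi, "Structure and complexity of optimal locally private channels for M-ary hypothesis testing," arXiv:2612.28090, 2026.

[8] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

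[9] A. Grothendieck, "Résumé de la théorie métrique des produits tensoriels topologiques," *Bol. Soc. Mat. São Paulo*, 1953.

[10] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, 1998.

[11] J. Briët, F. M. de Oliveira Filho, and F. Vallentin, "The positive semidefinite Grothendieck problem with rank constraint," arXiv:0910.5765, 2009.

[12] J. Briët, H. Buhrman, and B. Toner, "A generalized Grothendieck inequality and nonlocal correlations that require high entanglement," *Commun. Math. Phys.*, 2011.

[13] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," arXiv:1412.4413, 2014.

[14] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," in *Proc. SODA*, 2012.

[15] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," arXiv:1104.4680, 2011.

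[16] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," arXiv:1110.1064, 2011.

[17] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Z. Angew. Math. Mech.*, 1941.
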